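# The Saddle-Point Method for Noncommuting States: Exact Asymptotics of the Quantum Privacy Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to within a factor $1+o(1)$, the privacy curve $\delta(\varepsilon)=\operatorname{Tr}(\rho-e^{\varepsilon}\sigma)_+$ when $\rho$ and $\sigma$ are products of $n$ noncommuting quantum states and $\delta$ is small. This is the strong converse regime of quantum hypothesis testing, whose exponent is given by the sandwiched Rényi divergence. For tensor powers of any noncommuting finite-dimensional pair with $\sigma$ invertible, and any fixed saddle-point $t>0$, we obtain an explicit formula, including the oscillating terms of the lattice case. We also prove a closed form for products of distinct pairs and for bounded saddle-points with $t\sqrt n\to\infty$. That result assumes moment bounds, a lower bound on noncommutativity and, unless $t\to0$, a non-resonance condition. The closed form differs from the classical saddle-point formula in three ways: the factor $1/(t(1+t))$ becomes $(\pi/\sin\frac{\pi}{1+t})^{1+t}$, the power $n^{-1/2}$ becomes $n^{-(1+t)/2}$, and a determinant of a system of harmonic oscillators appears. For self-composition, the cost of evaluating it does not depend on $n$.

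## 1. Introduction

Privacy accounting asks for the best $(\varepsilon,\delta)$ guarantee that survives many releases. For classical mechanisms, Alghamdi et al. (2023) write the privacy curve as a contour integral involving the cumulant-generating function (CGF) $K$ of the privacy loss, and expand it around a saddle-point. To leading order, their saddle-point accountant is

$$
\delta(\varepsilon)\approx\frac{e^{K(t)-t\varepsilon}}{t(1+t)\sqrt{2\pi K''(t)}},\qquad K'(t)=\varepsilon. \tag{1}
$$

The numerator is the moments accountant of Abadi et al. (2016). The denominator is the correction that goes back to Bahadur & Ranga Rao (1960).

When a mechanism releases quantum states, the adversary may measure all outputs jointly, and the curve becomes $\operatorname{Tr}(\rho-e^\varepsilon\sigma)_+$ (Zhou & Ying, 2017; Hirche et al., 2023). There is no privacy loss random variable to convolve or to tilt, and the matrix $\rho-e^\varepsilon\sigma$ has size exponential in $n$. Alabi & Nuradha (2026) develop a quantum moments accountant. We ask what replaces the full formula (1).

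The question is also a basic one in hypothesis testing, where the curve has three regimes.

- **Below the relative entropy**, $1-\delta$ is exponentially small. Cheng & Liu (2026) determine it within constant factors from the classical Nussbaum–Szkoła distributions. Nuradha et al. (2026) reduce the refined Chernoff asymptotics of faithful noncommuting states to a classical calculation.
- **Near the relative entropy**, the curve is Gaussian (Tomamichel & Hayashi, 2013; Li, 2014). The third-order term is determined in arXiv:2612.22836.
- **Above the relative entropy**, $\delta$ is small, as privacy requires. Mosonyi & Ogawa (2015) found the exponent, and Chubb et al. (2017) treated moderate deviations on the logarithmic scale. Here the Nussbaum–Szkoła distributions do not give even the correct exponent.

To our knowledge, no asymptotically exact formula was known in the third regime for general noncommuting states. We provide one.

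**A brief overview of the accountant.** Let $\alpha=1+t$, and let $K(t)$ be $t$ times the sandwiched Rényi divergence of order $\alpha$. Given $\varepsilon$:

1) Solve $K'(t)=\varepsilon$, and diagonalize the tilted state of each release.

2) From the off-diagonal entries of $\log\sigma$ in these bases, read off weights $c_l$ and oscillator parameters $k_l$ (Section 2.3). Set $w=\sum_l c_lk_l$.

3) Find the positive roots $\kappa_l$ of $\sum_l c_lk_l/(k_l^2-\kappa^2)=0$.

4) With $S_\alpha(k)=(\frac{k+1}2)^\alpha-(\frac{k-1}2)^\alpha$, return

$$
\delta_{\rm SP}(\varepsilon;t)=\frac{e^{K(t)-t\varepsilon}}{\sqrt{2\pi\alpha^3K''(t)}}\cdot\frac{\big(\pi/\sin(\pi/\alpha)\big)^{\alpha}}{(2\pi w)^{t/2}}\cdot\frac{\prod_l S_\alpha(k_l)}{\prod_l S_\alpha(\kappa_l)}. \tag{2}
$$

Our first main result, Theorem 4.1, shows that (2) has vanishing relative error under the moment, noncommutativity and non-resonance assumptions of Section 2.4. The releases may be distinct, and their dimensions need not be bounded.

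Our second main result, Theorem 4.2, treats self-composition at a fixed saddle-point with no arithmetic assumption. It covers every noncommuting pair with $\sigma$ invertible. It follows that inserting the quantum CGF into (1) overestimates $\delta$ by a factor of order $n^{t/2}$. In the non-lattice case we also obtain the optimal $\varepsilon$ up to $o(1)$, and the exact asymptotics of the optimal test in the strong converse regime (Corollary 4.4).

The proof uses three ideas from elsewhere. The Birman–Schwinger principle of spectral theory turns $\delta$ into an eigenvalue count. The weighted trace that then appears is the one underlying Haagerup's $L^p$ spaces, and we estimate it by singular-value counting as in Fack & Kosaki (1986). A quantum central limit theorem (Cushen & Hudson, 1971; Goderis et al., 1989) replaces the releases by oscillators; Junge (2006) applies such limits to noncommutative $L^p$ spaces. Our additions are a *local* form of this limit, in which noncommutativity supplies the smoothing, and the explicit solution of the limiting problem.

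Section 2 gives definitions and assumptions. Section 3 derives the counting formula and a finite-composition bound. Section 4 states the main theorems, and Section 5 describes the Gaussian system behind them. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

Hilbert spaces are finite-dimensional, except for the oscillators of Section 5. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norms. Powers of a positive semidefinite operator are taken on its support, so $0^z=0$ for every complex $z$. We write $a_n\sim b_n$ when $a_n/b_n\to1$, and $\langle f(x)\rangle$ for the mean of a periodic function over a period. For $k\ge1$ and $\operatorname{Re}z>0$, put

$$S_z(k)\triangleq\Big(\frac{k+1}2\Big)^z-\Big(\frac{k-1}2\Big)^z.$$

For $t>0$ we always set $\alpha\triangleq1+t$ and $u\triangleq t/\alpha$. We use the function $h$ and its Fourier transform:

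$$
h(x)\triangleq\frac{e^{ux}}{1+e^x},\qquad \hat h(s)\triangleq\int_{\mathbb R} h(x)e^{-isx}\,dx=\frac{\pi}{\sin\pi(u-is)}. \tag{3}
$$

In particular, $\hat h(0)=\pi/\sin(\pi/\alpha)\ge1/u$ and $|\hat h(s)|\le\pi/\sinh(\pi|s|)$.

### 2.2. Quantum Differential Privacy

The *privacy curve* of an ordered pair of states is

$$\delta(\varepsilon)\triangleq\operatorname{Tr}(\rho-e^\varepsilon\sigma)_+=\max_{0\le T\le 1}\operatorname{Tr}T(\rho-e^\varepsilon\sigma).$$

A mechanism is $(\varepsilon,\delta)$-differentially private exactly when the outputs of every ordered pair of neighboring inputs satisfy $\delta(\varepsilon)\le\delta$. We study the curve of one pair of product outputs,

$$\rho=\rho_1\otimes\cdots\otimes\rho_n,\qquad\sigma=\sigma_1\otimes\cdots\otimes\sigma_n.$$

Throughout, **every $\sigma_j$ is invertible**. If $\operatorname{supp}\rho_j\subset\operatorname{supp}\sigma_j$, this is achieved by restricting the space. *Self-composition* means that all pairs equal one fixed pair $(\rho_1,\sigma_1)$.

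### 2.3. Exponential Tilting

**Definition 2.1.** The CGF and the *tilted state* of the $j$-th pair are

$$K_j(t)\triangleq\log\operatorname{Tr}\big(\sigma_j^{-u/2}\rho_j\sigma_j^{-u/2}\big)^\alpha,\qquad \omega_j\triangleq e^{-K_j(t)}\big(\sigma_j^{-u/2}\rho_j\sigma_j^{-u/2}\big)^\alpha.$$

Let $H_j\triangleq\log\sigma_j-\operatorname{Tr}\omega_j\log\sigma_j$. Let $G_j\triangleq\log\omega_j-\operatorname{Tr}\omega_j\log\omega_j$ on the support of $\omega_j$, and $G_j\triangleq0$ on its kernel. With $\Pi_a$ the spectral projection of $\omega_j$ for the eigenvalue $a\ge0$, define, for $0\le r<1$,

$$c^{(j)}(r)\triangleq\sum_{a>b,\ b/a=r}(a-b)\|\Pi_aH_j\Pi_b\|_2^2,\qquad v_j\triangleq\sum_{a}a\,\|\Pi_a(H_j-G_j)\Pi_a\|_2^2 .$$

Define also

$$I_j\triangleq\tfrac12\big\|[\omega_j^{1/2},H_j]\big\|_2^2,\quad \gamma_j(s)\triangleq\operatorname{Tr}\big(\omega_j^{1/2}\sigma_j^{is}\omega_j^{1/2}\sigma_j^{-is}\big),\quad \chi_j(s)\triangleq\operatorname{Tr}\big(\omega_j^{1-is}\sigma_j^{is}\big).$$

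For the composition, $K$, $c(r)$, $v$ and $I$ are the sums over $j$, while $\gamma$ and $\chi$ are the products, and $\omega=\bigotimes_j\omega_j$.

Here $K(t)/t$ is the sandwiched Rényi divergence (Müller-Lennert et al., 2013; Wilde et al., 2014), and $I_j$ is a Wigner–Yanase skew information. A function of $\sigma_j$ commutes with $\omega_j$ exactly when it commutes with $\rho_j$. Thus $I_j=0$ exactly when the $j$-th pair commutes.

Let $r_1<\dots<r_m$ be the points where $c(r)>0$. If some pair does not commute, then $m\ge1$. Put

$$c_l\triangleq c(r_l),\qquad k_l\triangleq\frac{1+r_l^{1/\alpha}}{1-r_l^{1/\alpha}},\qquad w\triangleq\sum_{l=1}^m c_lk_l .$$

The equation

$$\sum_{l=1}^m\frac{c_lk_l}{k_l^2-\kappa^2}=0 \tag{4}$$

has exactly $m-1$ positive roots, one root $\kappa_l$ in each interval $(k_l,k_{l+1})$.

**Lemma 2.2.** *We have*

$$\alpha K'(t)-K(t)=\operatorname{Tr}\omega(\log\omega-\log\sigma),\qquad \alpha^3K''(t)=w+\alpha v, \tag{5}$$

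$$I=\sum_l c_l\frac{1-\sqrt{r_l}}{1+\sqrt{r_l}}\le w\le2\alpha\sum_j\operatorname{Tr}\omega_jH_j^2. \tag{6}$$

*Proof.* See Appendix A. □

In particular, $K$ is strictly convex when some pair does not commute. The *saddle-point* for $\varepsilon$ is the solution of $K'(t)=\varepsilon$, which is then unique when it exists.

For self-composition, two sets of frequencies describe the arithmetic of the pair:

$$\Gamma\triangleq\{s\in\mathbb R:\sigma_1^{is}\rho_1=\rho_1\sigma_1^{is}\},\qquad\Lambda\triangleq\{s\in\mathbb R:|\chi_1(s)|=1\}.$$

We call the pair *non-lattice at $t$* if $\Lambda=\{0\}$.

**Lemma 2.3.** *Consider the self-composition of a noncommuting pair. Then $\Gamma=\{s:\gamma_1(s)=1\}$, and $\Gamma$ is either $\{0\}$ or $(2\pi/\Delta)\mathbb Z$ for some $\Delta>0$. The set $\Lambda$ is a subgroup of $\Gamma$, and $\chi$ is multiplicative on it. For $s\in\Lambda$,*

$$\sigma^{is}\omega^{1/2}=\chi(s)\,\omega^{1/2+is},\qquad\text{and}\qquad r_l^{is}=1\ \text{ whenever } r_l>0. \tag{7}$$

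*Proof.* See Appendix A. □

Generic pairs in dimension at least three have $\Gamma=\{0\}$. For a qubit, $e^\Delta$ is the ratio of the larger eigenvalue of $\sigma_1$ to the smaller.

### 2.4. Assumptions

The pairs, the tilt $t$ and the parameter $\varepsilon$ may all depend on $n$.

**Assumption 2.4.** There is a constant $B\ge1$ such that, as $n\to\infty$:

- (i) $t\le B$, $t\sqrt n\to\infty$, and $\varepsilon=K'(t)+o(\sqrt n)$;
- (ii) $\|H_j\|\le B$ and $\operatorname{Tr}\omega_j|G_j|^3\le B$ for every $j$;
- (iii) $I\ge n/B$.

**Assumption 2.5.** Either $t\to0$, or $\gamma(s)\to0$ uniformly on compact subsets of $\mathbb R\setminus\{0\}$.

*Remark 2.6.* For self-composition of a noncommuting pair with bounded $t$, conditions (ii) and (iii) hold automatically. Indeed, the dimension is fixed, and $I_1$ is continuous and positive for $t\ge0$. If also $\Gamma=\{0\}$, then Assumption 2.5 holds, because $\gamma_1$ is jointly continuous in $(s,t)$ and is less than $1$ for $s\ne0$.

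## 3. A New Representation of the Privacy Curve

### 3.1. The Privacy Curve as an Eigenvalue Count

For an operator-valued function $X=X(y)$ of a real variable, define

$$\mathcal T(X)\triangleq\int_{\mathbb R}e^y\operatorname{Tr}X(y)\,dy,\qquad\mathcal N(X;x)\triangleq\mathcal T\big(\mathbf 1\{|X|>x\}\big).$$

Thus $\mathcal N(X;x)$ is a weighted count of the singular values above $x$, and $\mathcal N(X;0)$ is a weighted rank. Ky Fan's singular value inequality gives

$$\mathcal N(X+Y;x+x')\le\mathcal N(X;x)+\mathcal N(Y;x'),\qquad x,x'\ge0. \tag{8}$$

**Theorem 3.1.** *Let $t,\beta>0$ and $\varepsilon\in\mathbb R$, and set*

$$D(y)\triangleq e^{-y}\omega,\qquad J(y)\triangleq\log\sigma+\alpha\varepsilon-K(t)-\alpha\log\beta-y .$$

*Then*

$$\delta(\varepsilon)=\beta^\alpha e^{K(t)-t\varepsilon}\;\mathcal N\Big(\beta^{-1}D^{\frac1{2\alpha}}h(J)D^{\frac1{2\alpha}};\,1\Big). \tag{9}$$

*Proof.* See Appendix B. □

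Like the classical contour integral, (9) holds for every tilt $t$.

### 3.2. A Finite-Composition Bound

Expanding $h$ in Fourier modes gives a bound that needs neither Assumption 2.4 nor Assumption 2.5.

**Theorem 3.2.** *For every $n$, every $t>0$ and every $\varepsilon\in\mathbb R$,*

$$\delta(\varepsilon)\le6\,e^{K(t)-t\varepsilon}\left(\int_{\mathbb R}\frac{\gamma(s)^{1/(2\alpha)}}{2\,|\sin\pi(u-is)|}\,ds\right)^{\alpha}. \tag{10}$$

*Proof.* See Appendix B. □

Under Assumption 2.4, $\gamma$ decays on the scale $|s|\approx n^{-1/2}$. The integral is then raised to the power $\alpha$, which explains the new power of $n$.

### 3.3. Application: The Quantum Saddle-Point Accountant

**Definition 3.3.** Suppose some pair does not commute. For $\operatorname{Re}z>0$, with principal branches, let

$$M(z)\triangleq\frac{(2\pi w)^{-z/2}}{\sqrt{1+zv/w}}\cdot\frac{\prod_{l=1}^m(1-r_l)\big(\frac{k_l+1}2\big)^z}{\prod_{l=1}^{m-1}S_z(\kappa_l)}. \tag{11}$$

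The *quantum saddle-point accountant* is

$$\delta_{\rm SP}(\varepsilon;t)\triangleq e^{K(t)-t\varepsilon}\,\hat h(0)^\alpha M(\alpha).$$

This agrees with (2), by (5) and the identity $r_l=\big(\frac{k_l-1}{k_l+1}\big)^\alpha$. For self-composition, the $k_l$ and $\kappa_l$ do not depend on $n$. Hence $M(z)=n^{-z/2}M_1(z)$, where $M_1$ is computed from a single pair.

## 4. Asymptotically Exact Composition Theorems

### 4.1. Distinct Releases and Moderate Deviations

**Theorem 4.1.** *Under Assumptions 2.4 and 2.5,*

$$\delta(\varepsilon)\sim\delta_{\rm SP}(\varepsilon;t)\qquad(n\to\infty).$$

*Proof.* See Appendix E. □

For self-composition, Remark 2.6 shows that this covers every noncommuting pair throughout the moderate-deviation range $t\to0$, $t\sqrt n\to\infty$. If $\Gamma=\{0\}$, it covers all bounded saddle-points with $t\sqrt n\to\infty$. Bounded $t\sqrt n$ is the known Gaussian regime, in which $\delta$ does not tend to zero.

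### 4.2. Self-Composition of an Arbitrary Noncommuting Pair

If $\Gamma=(2\pi/\Delta)\mathbb Z$, define the periodization

$$p(x)\triangleq\frac{\Delta}{\hat h(0)}\sum_{l\in\mathbb Z}h(x+l\Delta)=\sum_{s\in\Gamma}\frac{\hat h(s)}{\hat h(0)}e^{isx}. \tag{12}$$

The second equality is Poisson summation. The function $p$ is smooth and positive, with mean one. If $\Gamma=\{0\}$, set $p\equiv1$.

**Theorem 4.2.** *Consider the self-composition of any noncommuting pair with $\sigma_1$ invertible. Fix $t>0$, let $\varepsilon=K'(t)+o(\sqrt n)$, and put $z_s\triangleq\alpha(1-is)$. Then*

$$\delta(\varepsilon)\sim e^{K(t)-t\varepsilon}\sum_{s\in\Lambda}\chi(s)\,e^{is(\alpha\varepsilon-K(t))}\;\frac{\big\langle e^{-isx}p(x)^{z_s}\big\rangle}{1-is}\;\hat h(0)^{z_s}M(z_s). \tag{13}$$

*The series converges absolutely. The right-hand side is real and lies between $(\min p)^\alpha\,\delta_{\rm SP}(\varepsilon;t)$ and $(\max p)^\alpha\,\delta_{\rm SP}(\varepsilon;t)$. If the pair is non-lattice at $t$, then*

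$$\delta(\varepsilon)\sim A\,n^{-\alpha/2}e^{nK_1(t)-t\varepsilon},\qquad A\triangleq\langle p^\alpha\rangle\,\hat h(0)^\alpha M_1(\alpha). \tag{14}$$

*Proof.* See Appendix E. □

*Remark 4.3.* The arithmetic correction is small when $\sigma_1$ is well conditioned. By (3) and (12),

$$|p-1|\le\sum_{l\ge1}\frac{2}{\sinh(2\pi^2l/\Delta)}.$$

Some entry of $\rho_1$ connects two distinct eigenvalues of $\sigma_1$, and their log-ratio lies in $\Delta\mathbb Z$. So $e^\Delta$ is at most the condition number of $\sigma_1$. If that number is at most $e^2$, then $|p-1|<2.1\times10^{-4}$.

**Corollary 4.4.** *In Theorem 4.2, suppose the pair is non-lattice at $t$, and let $E\triangleq tK_1'(t)-K_1(t)$.*

*(a) The smallest $\varepsilon$ with $\delta(\varepsilon)\le e^{-nE}$ is*

$$nK_1'(t)-\frac{1+t}{2t}\log n+\frac{\log A}{t}+o(1).$$

*(b) At the type-II error rate $R\triangleq\alpha K_1'(t)-K_1(t)$,*

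$$\max\big\{\operatorname{Tr}\rho T:\ 0\le T\le1,\ \operatorname{Tr}\sigma T\le e^{-nR}\big\}\sim\alpha\,t^{-t/\alpha}A^{1/\alpha}\,\frac{e^{-nE}}{\sqrt n}.$$

*Proof.* See Appendix F. □

Formula (1) would give the coefficient $-1/(2t)$ for $\log n$ in part (a). Noncommutativity therefore lowers the privacy budget by a further $\frac12\log n$.

## 5. The Gaussian System

From here on, we take $\beta\triangleq\hat h(0)/\sqrt n$ in Theorem 3.1.

Consider $m$ harmonic oscillators on $L^2(\mathbb R^m)$. Their position operators $q_l$ are normalized to have variance one in the vacuum. The *thermal state of ratio $r$* has eigenvalues $1-r,\ (1-r)r,\ (1-r)r^2,\dots$ on the number states; for $r=0$ it is the vacuum.

Let $\Theta$ be the product of the thermal states of ratios $r_1,\dots,r_m$, and let $\theta\triangleq\prod_l(1-r_l)$ be its largest eigenvalue. Let $W$ be a centered real Gaussian variable of variance $v$. Put

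$$Q\triangleq\sum_l\sqrt{c_l}\,q_l,\qquad\tilde D(y)\triangleq e^{-y}\Theta,\qquad\tilde J\triangleq Q+W.$$

In the setting of Theorem 4.2 with $\Gamma\neq\{0\}$, we also need a phase. By Lemma 2.3,

$$e_s\triangleq\chi(s)e^{is(\alpha\varepsilon-K(t))}\beta^{-is\alpha}$$

is a character of $\Lambda$. Let $\vartheta$ be independent of $W$ and uniform on the coset

$$\{x\in\mathbb R/\Delta\mathbb Z:\ e^{isx}=e_s\text{ for all }s\in\Lambda\}.$$

Then $\mathbb Ee^{is\vartheta}$ equals $e_s$ for $s\in\Lambda$, and vanishes for $s\in\Gamma\setminus\Lambda$. Put $U(y)\triangleq\vartheta+\log\theta-y$.

We define $\tilde{\mathcal T}$ and $\tilde{\mathcal N}$ like $\mathcal T$ and $\mathcal N$, with an additional expectation over $W$ and $\vartheta$. The Gaussian system depends on $n$.

### 5.1. A Central Limit Theorem for the Weighted Trace

**Proposition 5.1.** *Suppose Assumption 2.4 holds. Fix real numbers $s_1,\dots,s_N$. Let $\varphi_1,\dots,\varphi_N$ be smooth functions supported in a fixed compact subset of $(0,\infty)$, with derivatives of each order bounded uniformly in $n$. Let*

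$$\mathcal W\triangleq\varphi_1(D)e^{is_1J/\sqrt n}\cdots\varphi_N(D)e^{is_NJ/\sqrt n},$$

*and let $\tilde{\mathcal W}$ be the same product formed from $\tilde D$ and $\tilde J$. Then*

$$\mathcal T(\mathcal W)-\tilde{\mathcal T}(\tilde{\mathcal W})\to0.$$

*In the setting of Theorem 4.2 with $\Gamma\ne\{0\}$, also $\mathcal T(e^{isJ}\mathcal W)-\tilde{\mathcal T}(e^{isU}\tilde{\mathcal W})\to0$ for every $s\in\Gamma$.*

*Proof.* See Appendix C. □

### 5.2. The Spectrum of the Limiting Operator

On the scale $\sqrt n$, the function $h$ is concentrated near a point. The operator in (9) is therefore modeled by a thermal state restricted to a hyperplane.

**Proposition 5.2.** *We have $\tilde\gamma(s)\triangleq\operatorname{Tr}(\Theta^{1/2}e^{isQ}\Theta^{1/2}e^{-isQ})=e^{-Is^2}$. For real $x$, the integral*

$$R_x\triangleq\frac1{2\pi}\int_{\mathbb R}\Theta^{\frac1{2\alpha}}e^{is(Q+x)}\Theta^{\frac1{2\alpha}}\,ds$$

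*converges in norm to a positive compact operator. For $\operatorname{Re}z>0$,*

$$\mathbb E\operatorname{Tr}R_W^{\,z}=\theta^{z/\alpha-1}M(z). \tag{15}$$

*Proof.* See Appendix D. □

## 6. Conclusion and Open Problems

For noncommuting releases, the sandwiched Rényi curve locates the saddle-point, but the prefactor also involves how $\log\sigma$ couples the eigenspaces of the tilted state. These couplings add under composition, so the accountant remains easy to evaluate.

Three questions remain open. First, our proof gives no rate for the relative error; the certified bound at finite $n$ is Theorem 3.2. Second, when $I=o(n)$ there should be a crossover between (1) and (2). Third, we treat a given pair of product outputs, and adaptive composition of quantum channels will need further ideas.

## A. The Tilted State: Proofs of Lemmas 2.2 and 2.3

*Proof of Lemma 2.2.* All quantities are additive, so take $n=1$ and drop the index $j$. The operator $\tau=\sigma^{-u/2}\rho\sigma^{-u/2}$ has constant rank in $t$. Since $u'=\alpha^{-2}$,

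$$\tau'=-\frac1{2\alpha^2}\big(\tau\log\sigma+(\log\sigma)\tau\big).$$

Apply the divided-difference formula for the derivative of a matrix function to $\omega=e^{-K}\tau^\alpha$. For eigenvalues $a>0$ and $b<a$, it gives

$$\Pi_a\omega'\Pi_a=\frac a\alpha\,\Pi_a\big(K-\alpha K'+\log a-\log\sigma\big)\Pi_a,$$

$$\Pi_a\omega'\Pi_b=-\frac{a-b}{2\alpha^2}\cdot\frac{a^{1/\alpha}+b^{1/\alpha}}{a^{1/\alpha}-b^{1/\alpha}}\,\Pi_aH\Pi_b .$$

Also $\Pi_0\omega'\Pi_0=0$. The equation $\operatorname{Tr}\omega'=0$ is now the first identity in (5). It turns the diagonal blocks into $\frac a\alpha\Pi_a(G-H)\Pi_a$. Differentiating that identity gives

$$\alpha K''=\operatorname{Tr}\omega'(G-H)=\frac v\alpha+\frac w{\alpha^2},$$

which is the second identity in (5).

Next, $I=\sum_{a>b}(\sqrt a-\sqrt b)^2\|\Pi_aH\Pi_b\|_2^2$. This is the formula in (6), and $k_l\ge1$ gives $I\le w$. Finally, $1-r\le\alpha(1-r^{1/\alpha})$ gives

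$$w\le2\alpha\sum_{a>b}a\|\Pi_aH\Pi_b\|_2^2\le2\alpha\operatorname{Tr}\omega H^2.\qquad\square$$

*Proof of Lemma 2.3.* For any pair,

$$1-\gamma_j(s)=\tfrac12\big\|\sigma_j^{is}\omega_j^{1/2}\sigma_j^{-is}-\omega_j^{1/2}\big\|_2^2. \tag{16}$$

Hence $\Gamma=\{\gamma_1=1\}$. This is a closed subgroup of $\mathbb R$. It is proper because $\rho_1$ does not commute with $\log\sigma_1$, so it has the stated form.

It suffices to prove the remaining claims for $n=1$. The number $\chi(s)$ is the Hilbert–Schmidt inner product of the unit vectors $\omega^{1/2+is}$ and $\sigma^{is}\omega^{1/2}$. By the equality case of Cauchy–Schwarz, $s\in\Lambda$ is equivalent to the first identity in (7). That identity shows that $\Lambda$ is a group and that $\chi$ is multiplicative on it. Multiplying the identity by its adjoint gives $\sigma^{is}\omega\sigma^{-is}=\omega$, so $\Lambda\subset\Gamma$.

For $s\in\Lambda$ and $a>0$, we have $\sigma^{is}\Pi_a=\Pi_a\sigma^{is}=\chi(s)a^{is}\Pi_a$. Since $\sigma^{is}$ commutes with $H$, it follows that $a^{is}\Pi_aH\Pi_b=b^{is}\Pi_aH\Pi_b$ for $a,b>0$. This gives $r_l^{is}=1$ when $r_l>0$. □

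## B. The Counting Formula: Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* The number $\delta(\varepsilon)$ is the integral over $\lambda>0$ of the number of eigenvalues of $\rho-e^\varepsilon\sigma$ above $\lambda$. By Sylvester's law of inertia, that count equals the number of eigenvalues above $1$ of

$$(e^\varepsilon\sigma+\lambda)^{-1/2}\rho\,(e^\varepsilon\sigma+\lambda)^{-1/2}. \tag{17}$$

Substitute $\lambda=\beta^\alpha e^{K(t)-t\varepsilon}e^y$. Then $\log(e^\varepsilon\sigma/\lambda)=J(y)$, and

$$(e^\varepsilon\sigma+\lambda)^{-1}=\lambda^{-1/\alpha}e^{-u\varepsilon}\sigma^{-u}h(J).$$

So (17) equals $\beta^{-1}h(J)^{1/2}D^{1/\alpha}h(J)^{1/2}$. This has the same eigenvalues as the positive operator in (9). The change of variable supplies the remaining factor. □

We use the Araki–Lieb–Thirring inequality (Araki, 1990): for positive operators $X,Y$ and $\alpha\ge1$,

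$$\operatorname{Tr}(X^{1/2}YX^{1/2})^\alpha\le\operatorname{Tr}X^{\alpha/2}Y^\alpha X^{\alpha/2}.$$

For a state $\omega$ and a unitary $V$, take $X=\omega^{1/(2\alpha)}$ and $Y=VXV^*$ to obtain

$$\big\|\omega^{\frac1{4\alpha}}V\omega^{\frac1{4\alpha}}\big\|_{2\alpha}^{2\alpha}\le\operatorname{Tr}\big(\omega^{1/2}V\omega^{1/2}V^*\big). \tag{18}$$

We also use the identity

$$\mathcal N(D;x)=\tilde{\mathcal N}(\tilde D;x)=1/x, \tag{19}$$

which holds because $\omega$ and $\Theta$ have trace one.

**Lemma B.1.** *Let $\mu$ be a measurable function with $\|\mu\|_\gamma\triangleq\int|\mu(s)|\gamma(s)^{1/(2\alpha)}ds<\infty$, and let*

$$X_\mu\triangleq\int\mu(s)\,D^{\frac1{2\alpha}}e^{isJ}D^{\frac1{2\alpha}}\,ds .$$

*Then $\mathcal N(X_\mu;x)\le6\,(\|\mu\|_\gamma/x)^\alpha$ for all $x>0$. The same holds in the Gaussian system, with $\tilde\gamma$ in place of $\gamma$.*

*Proof.* The argument is the same in both systems. By scaling, assume $\|\mu\|_\gamma=1$; if the norm is zero, then $X_\mu=0$ by (18). Put $\nu=2\alpha\ge2$, and let

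$$Y_s=D^{\frac1{4\alpha}}e^{isJ}D^{\frac1{4\alpha}},\qquad Y=\int\mu(s)Y_s\,ds.$$

The operator $J$ is a fixed operator plus a scalar. So the singular values of $Y_s(y)$ are $e^{-y/\nu}$ times those of the operator in (18). Integrating over $y$ gives $\mathcal N(Y_s;x)\le\gamma(s)x^{-\nu}$.

The operator $Y$ is an average of unimodular multiples of $\gamma(s)^{-1/\nu}Y_s$, with respect to the probability density $|\mu|\gamma^{1/\nu}$. The functional $Z\mapsto\operatorname{Tr}(|Z|-a)_+$ is convex, being the supremum over $k\ge0$ of the Ky Fan $k$-norm minus $ka$. Jensen's inequality therefore gives, for $0<a<x$,

$$(x-a)\,\mathcal N(Y;x)\le\mathcal T\big((|Y|-a)_+\big)\le\int_a^\infty b^{-\nu}db=\frac{a^{1-\nu}}{\nu-1}.$$

Taking $a=x(1-1/\nu)$ yields

$$\mathcal N(Y;x)\le(1-1/\nu)^{-\nu}x^{-\nu}\le4x^{-2\alpha}.$$

Now $X_\mu=D^{1/(4\alpha)}YD^{1/(4\alpha)}$. Let $\Pi=\mathbf 1\{D\le L\}$. By (19), $X_\mu-\Pi X_\mu\Pi$ has weighted rank at most $2/L$. Hence (8) gives

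$$\mathcal N(X_\mu;x)\le\frac2L+\mathcal N\big(Y;xL^{-1/(2\alpha)}\big)\le\frac2L+4Lx^{-2\alpha}.$$

Take $L=x^\alpha$. □

*Proof of Theorem 3.2.* Apply Theorem 3.1 with $\beta=1$, and then Lemma B.1 with $\mu=\hat h/(2\pi)$ and $x=1$. □

## C. The Central Limit Theorem: Proof of Proposition 5.1

**Reduction to a product.** Fourier inversion in $\log x$ gives

$$\varphi_1(x)=\int\psi_1(\nu)x^{1+i\nu}d\nu,\qquad\varphi_k(x)=\int\psi_k(\nu)x^{i\nu}d\nu\quad(k\ge2).$$

These identities also hold at $x=0$, by our convention on powers. The $\psi_k$ are Schwartz functions, with bounds uniform in $n$.

Let $\bar s=\sum_ks_k$. Let $H=\sum_jH_j$ and $G=\sum_jG_j$, each term acting on its own factor. By (5),

$$J(y)=H+\operatorname{Tr}\omega\log\omega+x_n-y,\qquad x_n\triangleq\alpha\big(\varepsilon-K'(t)-\log\beta\big).$$

Assumption 2.4(i) gives $|\log\beta|=O(\log n)$, so $x_n=o(\sqrt n)$.

Insert the expansions of the $\varphi_k$ into $e^y\operatorname{Tr}\mathcal W(y)$. The variable $y$ then appears only in the factor $\exp(-iy(\sum_k\nu_k+\bar s/\sqrt n))$. The rest of the integrand is continuous and is dominated by $\prod_k|\psi_k(\nu_k)|$. Moreover, $e^y\operatorname{Tr}\mathcal W(y)$ is integrable by (19). So Fourier inversion applies. With $\nu_1\triangleq-\sum_{k\ge2}\nu_k$, it gives

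$$\mathcal T(\mathcal W)=2\pi e^{i\bar sx_n/\sqrt n}\int\psi_1\Big(\nu_1-\frac{\bar s}{\sqrt n}\Big)\prod_{k\ge2}\psi_k(\nu_k)\prod_{j=1}^nF_j(n^{-1/2})\;d\nu_2\cdots d\nu_N, \tag{20}$$

where

$$F_j(x)\triangleq\operatorname{Tr}\Big[\omega_j^{1+i\nu_1}e^{-ix\bar sG_j}e^{ixs_1H_j}\,\omega_j^{i\nu_2}e^{ixs_2H_j}\cdots\omega_j^{i\nu_N}e^{ixs_NH_j}\Big].$$

**Taylor expansion.** We have $F_j(0)=1$. We also have $F_j'(0)=0$, because $G_j$ and $H_j$ are centered. By Assumption 2.4(ii), the first three derivatives of $F_j$ are bounded uniformly in $x$, $j$, $n$ and the $\nu_k$.

For $k<k'$, write $\nu_{kk'}=\nu_{k+1}+\dots+\nu_{k'}$. Cyclicity of the trace gives

$$
\begin{aligned}
-F_j''(0)={}&\bar s^2\operatorname{Tr}\omega_j(G_j^2-2G_jH_j)+\sum_ks_k^2\operatorname{Tr}\omega_jH_j^2\\
&+2\sum_{k<k'}s_ks_{k'}\operatorname{Tr}\big(\omega_j^{1-i\nu_{kk'}}H_j\,\omega_j^{i\nu_{kk'}}H_j\big).
\end{aligned}
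$$

Split $H_j$ into its blocks $\Pi_aH_j\Pi_b$. The diagonal blocks and the terms containing $G_j$ together contribute $\bar s^2v_j$. Collecting the other blocks by the ratio $b/a$, we find that $-\sum_jF_j''(0)$ equals

$$\Xi\triangleq\bar s^2v+\sum_{l=1}^m\frac{c_l}{1-r_l}\Big[(1+r_l)\sum_ks_k^2+2\sum_{k<k'}s_ks_{k'}\big(r_l^{i\nu_{kk'}}+r_l^{1-i\nu_{kk'}}\big)\Big].$$

Therefore $\prod_jF_j(n^{-1/2})=e^{-\Xi/(2n)}+O(n^{-1/2})$, uniformly in the $\nu_k$.

**The Gaussian system.** Since $\tilde J$ does not depend on $y$, the same inversion gives

$$\tilde{\mathcal T}(\tilde{\mathcal W})=2\pi\int\prod_{k\ge1}\psi_k(\nu_k)\;\mathbb Ee^{i\bar sW/\sqrt n}\;\operatorname{Tr}\Big[\Theta^{1+i\nu_1}e^{is_1Q/\sqrt n}\cdots\Theta^{i\nu_N}e^{is_NQ/\sqrt n}\Big]\,d\nu_2\cdots d\nu_N .$$

The trace factorizes over the oscillators. Consider one of ratio $r>0$, with thermal state $\Theta_r$. Conjugation by $\Theta_r^{i\nu}$ rotates the quadratures. For real linear combinations $Z_k$ of quadratures, the Weyl relations give

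$$\operatorname{Tr}\big(\Theta_re^{iZ_1}\cdots e^{iZ_N}\big)=\exp\Big(-\tfrac12\sum_k\operatorname{Tr}\Theta_rZ_k^2-\sum_{k<k'}\operatorname{Tr}\Theta_rZ_kZ_{k'}\Big).$$

In the number basis, one computes

$$\operatorname{Tr}\Theta_rq^2=\frac{1+r}{1-r},\qquad\operatorname{Tr}\big(\Theta_r^{1-i\nu}q\,\Theta_r^{i\nu}q\big)=\frac{r^{i\nu}+r^{1-i\nu}}{1-r}.$$

If $r_l=0$, every power of the state is the vacuum projection, and the oscillator contributes $\exp(-c_l\sum_ks_k^2/(2n))$.

Thus the product of the expectation and the trace is exactly $e^{-\Xi/(2n)}$. Comparing with (20), the first claim follows by dominated convergence.

**Resonant frequencies.** Let $s\in\Lambda$. By (7),

$$e^{isJ}\varphi_1(D)=e_sD^{is}\varphi_1(D),\qquad e^{isU}\varphi_1(\tilde D)=e^{is\vartheta}\tilde D^{is}\varphi_1(\tilde D).$$

Since $\mathbb Ee^{is\vartheta}=e_s$, the second claim follows from the first, applied with $x^{is}\varphi_1(x)$ in place of $\varphi_1$.

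Now let $s\in\Gamma\setminus\Lambda$. The Gaussian term vanishes, because $\mathbb Ee^{is\vartheta}=0$. In (20), the factor $e^{isJ}$ changes the overall phase, shifts the argument of $\psi_1$ by $-s$, and inserts $\sigma_j^{is}\omega_j^{-is}$ at the front of the trace defining $F_j$. Each factor becomes $\chi_1(s)+O(n^{-1/2})$, uniformly in the $\nu_k$. Since $|\chi_1(s)|<1$, the product tends to zero. □

## D. The Oscillator Determinant: Proof of Proposition 5.2

By Mehler's formula, the thermal state of ratio $(k-1)/(k+1)$ has the integral kernel

$$(2\pi k)^{-1/2}\exp\Big(-\frac{(q+q')^2}{8k}-\frac{k(q-q')^2}8\Big). \tag{21}$$

Summing a geometric series shows that its $z$-th power has trace $1/S_z(k)$.

The operator $\Theta^{1/2}$ is proportional to a product of thermal states of ratios $\sqrt{r_l}$. The square of its kernel is a probability density. By (21), under this density the differences $q_l-q_l'$ are independent centered Gaussians with variances $2(1-\sqrt{r_l})/(1+\sqrt{r_l})$. The function $\tilde\gamma$ is the characteristic function of $\sum_l\sqrt{c_l}(q_l-q_l')$. By (6), it equals $e^{-Is^2}$. Norm convergence of the integral defining $R_x$ now follows from (18).

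Let $\mathbf c=(\sqrt{c_l})_l$ and $\mathbf K=\operatorname{diag}(k_l)$, so that $\mathbf c\cdot\mathbf K\mathbf c=w$. Give the hyperplane $\{\mathbf c\cdot q=-x\}$ its surface measure divided by $|\mathbf c|$. Let $V_x$ be the map that applies $\Theta^{1/(2\alpha)}$ and then restricts to this hyperplane. Its kernel is Gaussian, so $x\mapsto V_x$ is bounded and continuous in Hilbert–Schmidt norm.

Let $g_\eta$ be the centered Gaussian density of variance $\eta^2$. Fubini's theorem gives

$$\Theta^{\frac1{2\alpha}}g_\eta(Q+x)\Theta^{\frac1{2\alpha}}=\int g_\eta(x-x')\,V_{x'}^*V_{x'}\,dx'.$$

As $\eta\to0$, the right-hand side tends to $V_x^*V_x$. The left-hand side tends to $R_x$, by Fourier expansion of $g_\eta$. So $R_x=V_x^*V_x$ is positive and has the same nonzero spectrum as $V_xV_x^*$. The kernel of $V_xV_x^*$ is the kernel of $\Theta^{1/\alpha}$ restricted to the hyperplane.

Parametrize the hyperplane by $q=-x\mathbf K\mathbf c/w+\xi$, with $\xi\perp\mathbf c$. By (21), the restricted kernel is proportional to

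$$\exp\Big(-\tfrac18(\xi+\xi')\cdot\mathbf K^{-1}(\xi+\xi')-\tfrac18(\xi-\xi')\cdot\mathbf K(\xi-\xi')\Big).$$

Integrating the diagonal of the kernel gives

$$\operatorname{Tr}R_x=\operatorname{Tr}\Theta^{1/\alpha}\cdot\frac{e^{-x^2/(2w)}}{\sqrt{2\pi w}},\qquad\operatorname{Tr}\Theta^{1/\alpha}=\theta^{1/\alpha}\prod_l\frac{k_l+1}2 .$$

For each root $\kappa$ of (4), the vector with entries $\xi_l=\sqrt{c_l}\,k_l/(k_l^2-\kappa^2)$ is orthogonal to $\mathbf c$. It also satisfies $(\mathbf K-\kappa^2\mathbf K^{-1})\xi=\mathbf c$. Hence the $m-1$ distinct numbers $\kappa_l^2$ are the generalized eigenvalues of the forms $\mathbf K$ and $\mathbf K^{-1}$ on $\mathbf c^\perp$.

A linear change of variables therefore brings these two forms to $\operatorname{diag}(\kappa_l)$ and $\operatorname{diag}(1/\kappa_l)$. Comparing with (21), $V_xV_x^*/\operatorname{Tr}R_x$ is unitarily equivalent to a product of thermal states with parameters $\kappa_l$. When $m=1$, it is the scalar $1$. Consequently,

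$$\operatorname{Tr}R_x^{\,z}=\frac{(\operatorname{Tr}R_x)^z}{\prod_lS_z(\kappa_l)}.$$

Since $\mathbb Ee^{-zW^2/(2w)}=(1+zv/w)^{-1/2}$, formula (15) follows. □

## E. Exact Asymptotics: Proofs of Theorems 4.1 and 4.2

By Remark 2.6, Assumption 2.4 holds in Theorem 4.2, and the case $\Gamma=\{0\}$ of that theorem is contained in Theorem 4.1. We treat the two remaining cases together.

- **Case I** is Theorem 4.1. Here we set $p\equiv1$ and omit $U$.
- **Case II** is Theorem 4.2 with $\Gamma=(2\pi/\Delta)\mathbb Z$. Here $p$ is given by (12).

The constants $C,C'>0$ below do not depend on $n$ or on the parameters $\eta,\iota,L$. For $\eta\in(0,1)$, put $f_\eta(x)\triangleq p(x)g_\eta(x/\sqrt n)$, and define

$$X\triangleq\beta^{-1}D^{\frac1{2\alpha}}h(J)D^{\frac1{2\alpha}},\qquad X_\eta\triangleq D^{\frac1{2\alpha}}f_\eta(J)D^{\frac1{2\alpha}},$$

$$\tilde X_\eta\triangleq p(U)\,\tilde D^{\frac1{2\alpha}}g_\eta(\tilde J/\sqrt n)\tilde D^{\frac1{2\alpha}},\qquad\tilde X_0\triangleq p(U)\,e^{-y/\alpha}\sqrt n\,R_W .$$

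By Theorem 3.1, we must evaluate $\mathcal N(X;1)$. We compare these four operators in the order listed.

### E.1. Decay of $\gamma$

In an eigenbasis of $\sigma_j$, the squared moduli of the entries of $\omega_j^{1/2}$ form a probability distribution. Under it, $\gamma_j(s)=\mathbb E\cos(s\xi_j)$, where $\xi_j$ is the difference of the two corresponding eigenvalues of $H_j$. We have $|\xi_j|\le2B$ and $\mathbb E\xi_j^2=2I_j$.

Let $d(s)^2\triangleq\sum_j(1-\gamma_j(s))$. Since $0\le\gamma_j\le1$, we have $\gamma\le e^{-d^2}$. Since $1-\cos x\ge x^2/4$ for $|x|\le2$,

$$d(s)^2\ge\frac{ns^2}{2B}\qquad\text{for }|s|\le1/B. \tag{22}$$

By (16), $d$ is even and subadditive. Let $\mathcal I$ be a closed interval of length $1/B$, and let $s_*$ minimize $d$ on it. For $s\in\mathcal I$, we have $2d(s)\ge d(s)+d(s_*)\ge d(s-s_*)$. Thus (22) gives

$$\int_{\mathcal I}\gamma(s)^{1/(4\alpha)}ds\le\frac C{\sqrt n}\qquad\text{for every such }\mathcal I. \tag{23}$$

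In Case II, $\gamma_1$ is $\Gamma$-periodic and equals one only on $\Gamma$. So (22) and compactness give

$$\gamma(s)\le\exp\big(-n\operatorname{dist}(s,\Gamma)^2/C\big). \tag{24}$$

### E.2. Smoothing

In the notation of Lemma B.1, $X-X_\eta=X_\mu$, where

$$\mu(s)=\frac{\sqrt n}{2\pi\hat h(0)}\Big(\hat h(s)-\sum_{s'}\hat h(s')e^{-\eta^2n(s-s')^2/2}\Big).$$

The sum has the single term $s'=0$ in Case I, and runs over $\Gamma$ in Case II. We claim that, for fixed $\eta$,

$$\limsup_{n\to\infty}\|\mu\|_\gamma\le C\eta^2. \tag{25}$$

*Case I.* We have $\int|x|h(x)\,dx\le u^{-2}+\alpha^2$ and $\hat h(0)\ge1/u$. Hence $|\hat h(s)/\hat h(0)-1|\le C|s|/t$. By (22), the range $|s|\le1/B$ contributes at most

$$C\sqrt n\int\Big(\frac{|s|}t+\eta^2ns^2\Big)e^{-ns^2/C}ds\le C'\Big(\frac1{t\sqrt n}+\eta^2\Big).$$

On $|s|>1/B$, the Gaussian term contributes $o(1)$. Cover this range by consecutive intervals $\mathcal I$ of length $1/B$. By (3) and (23), the term $\hat h(s)$ contributes at most

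$$Ct\sum_{\mathcal I}e^{-\pi\operatorname{dist}(0,\mathcal I)}\sup_{\mathcal I}\gamma^{1/(4\alpha)}.$$

This tends to zero under either alternative of Assumption 2.5.

*Case II.* Partition $\mathbb R$ into the cells $|s-s'|\le\pi/\Delta$, for $s'\in\Gamma$. Since $t$ is fixed, (3) gives $|\hat h(s')|\le Ce^{-\pi|s'|}$. On the cell of $s'$, it also gives $|\hat h(s)-\hat h(s')|\le Ce^{-\pi|s'|}|s-s'|$.

Pair the restriction of $\hat h$ to each cell with the Gaussian term centered there. By (24), the cell contributes at most $Ce^{-\pi|s'|}(n^{-1/2}+\eta^2)$. The part of that Gaussian term outside its cell contributes $e^{-\pi|s'|}o(1)$, uniformly in $s'$. Summing over $s'$ proves (25).

In the Gaussian system, $\tilde X_0-\tilde X_\eta$ is $p(U)$ times the operator of Lemma B.1 for

$$\mu(s)=\frac{\sqrt n}{2\pi}\big(1-e^{-\eta^2ns^2/2}\big).$$

Since $\tilde\gamma(s)\le e^{-ns^2/B}$, this function satisfies $\|\mu\|_{\tilde\gamma}\le C\eta^2$.

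Now fix $\iota\in(0,1/10)$. By Lemma B.1, we can fix $\eta$ so small that, for all large $n$,

$$\mathcal N(X-X_\eta;\iota)\le\iota,\qquad\tilde{\mathcal N}(\tilde X_0-\tilde X_\eta;\iota)\le\iota. \tag{26}$$

### E.3. Truncation and Comparison

For $L>1$, let $\varphi(x)$ be $x^{1/(2\alpha)}$ times a smooth cutoff with values in $[0,1]$. The cutoff equals one on $[L^{-2},L]$ and is supported in $[L^{-2}/2,2L]$. Put

$$Y\triangleq\varphi(D)f_\eta(J)\varphi(D),\qquad\tilde Y\triangleq p(U)\,\varphi(\tilde D)g_\eta(\tilde J/\sqrt n)\varphi(\tilde D).$$

By (19), $D^{1/(2\alpha)}-\varphi(D)$ is the sum of an operator of weighted rank at most $1/L$ and an operator of norm at most $L^{-1/\alpha}$. Also $\|\varphi(D)\|\le(2L)^{1/(2\alpha)}$. Hence $X_\eta-Y$ is the sum of an operator of weighted rank at most $2/L$ and an operator of norm at most $C\eta^{-1}L^{-1/(2\alpha)}$. The same holds in the Gaussian system. We can therefore fix $L$ so that

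$$\mathcal N(X_\eta-Y;\iota)\le\iota,\qquad\tilde{\mathcal N}(\tilde X_\eta-\tilde Y;\iota)\le\iota. \tag{27}$$

The operators $Y$ and $\tilde Y$ are positive and uniformly bounded, with weighted rank at most $2L^2$.

The operator $p(J)$ commutes with $D$, because every $e^{isJ}$ with $s\in\Gamma$ does. So, for each integer $N\ge1$,

$$\mathcal T(Y^N)=\mathcal T\Big(p(J)^N\big(\varphi(D)^2g_\eta(J/\sqrt n)\big)^N\Big).$$

Expand $p^N$ in its absolutely convergent Fourier series, and each $g_\eta$ in its Fourier integral. The resulting terms are those of Proposition 5.1. By (19), they are bounded uniformly in $n$ and in the frequencies. Dominated convergence gives $\mathcal T(Y^N)-\tilde{\mathcal T}(\tilde Y^N)\to0$.

By the Weierstrass theorem and the rank bound,

$$\mathcal T(F(Y))-\tilde{\mathcal T}(F(\tilde Y))\to0$$

for every continuous $F$ with $F(0)=0$. Apply this to piecewise linear functions that rise from $0$ to $1$ on $[1-3\iota,1-2\iota]$ and on $[1+2\iota,1+3\iota]$. Combine the results with (8), (26) and (27). Writing $\mathcal N_0(x)\triangleq\tilde{\mathcal N}(\tilde X_0;x)$, we obtain

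$$\mathcal N_0(1+5\iota)-4\iota-o(1)\le\mathcal N(X;1)\le\mathcal N_0(1-5\iota)+4\iota+o(1). \tag{28}$$

### E.4. Evaluation

Let $\lambda_1,\lambda_2,\dots$ be the nonzero eigenvalues of $\sqrt n\,R_W$. By (15),

$$\mathbb E\sum_k\lambda_k^\alpha=n^{\alpha/2}M(\alpha).$$

We first show that

$$1/C\le n^{\alpha/2}M(\alpha)\le C. \tag{29}$$

The middle quantity equals $\tilde{\mathcal N}(e^{-y/\alpha}\sqrt nR_W;1)$. So the upper bound is Lemma B.1 with $\mu\equiv\sqrt n/(2\pi)$.

For the lower bound, (6) and Assumption 2.4 give $n/B\le w\le Cn$ and $v\le Cn$. Moreover, $S_\alpha$ is increasing, $S_\alpha(1)=1$, and $\kappa_l<k_{l+1}$. Hence $\prod_lS_\alpha(k_l)\ge\prod_lS_\alpha(\kappa_l)$, and the lower bound follows from (11).

*Case I.* Integrating over $y$ gives $\mathcal N_0(x)=x^{-\alpha}n^{\alpha/2}M(\alpha)$. Let $n\to\infty$ and then $\iota\to0$ in (28). In view of (29), this gives $\mathcal N(X;1)\sim n^{\alpha/2}M(\alpha)$. Since $\beta^\alpha n^{\alpha/2}=\hat h(0)^\alpha$, Theorem 4.1 follows from (9).

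*Case II.* Define the $\Delta$-periodic function

$$\Psi(x)\triangleq\int_{\mathbb R}e^y\,\mathbf 1\{p(x-y)^\alpha>e^y\}\,dy .$$

Its values lie between $(\min p)^\alpha$ and $(\max p)^\alpha$.

The function $e^{x/\alpha}h(x)=e^x/(1+e^x)$ has positive derivative. By (12), so does $e^{x/\alpha}p(x)$. Thus $\Upsilon(x)\triangleq x+\alpha\log p(x)$ is an increasing diffeomorphism of $\mathbb R$, and $\Psi(x)=\exp(x-\Upsilon^{-1}(x))$. In particular, $\Psi$ is smooth and has an absolutely convergent Fourier series. For $s\in\Gamma$, Fubini's theorem and the shift $x\mapsto x+y$ give

$$\big\langle e^{-isx}\Psi(x)\big\rangle=\Big\langle e^{-isx}\int_{-\infty}^{\alpha\log p(x)}e^{(1-is)y}dy\Big\rangle=\frac{\langle e^{-isx}p(x)^{z_s}\rangle}{1-is}. \tag{30}$$

In the definition of $\mathcal N_0(x)$, shift $y$ by $\alpha\log(\lambda_k/x)$ in the term of the $k$-th eigenvalue. This gives

$$\mathcal N_0(x)=\mathbb E\sum_k(\lambda_k/x)^\alpha\;\Psi\big(\vartheta+\log\theta-\alpha\log(\lambda_k/x)\big). \tag{31}$$

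So $\mathcal N_0(1)/(n^{\alpha/2}M(\alpha))$ lies between $(\min p)^\alpha$ and $(\max p)^\alpha$. By (29) and (31), $\mathcal N_0(1)$ is bounded away from zero, and $\mathcal N_0$ is Lipschitz on $[1/2,3/2]$ uniformly in $n$. Therefore (28) gives $\mathcal N(X;1)\sim\mathcal N_0(1)$.

Finally, expand $\Psi$ in (31) using (30). Take the expectation over $\vartheta$, and apply (15) with $z=z_s$. The powers of $\theta$ cancel, leaving the absolutely convergent series

$$\mathcal N_0(1)=\sum_{s\in\Lambda}e_s\,\frac{\langle e^{-isx}p(x)^{z_s}\rangle}{1-is}\,n^{z_s/2}M(z_s).$$

Multiply by $\beta^\alpha e^{K(t)-t\varepsilon}$, and use

$$\beta^\alpha e_s\,n^{z_s/2}=\chi(s)\,e^{is(\alpha\varepsilon-K(t))}\,\hat h(0)^{z_s}.$$

By (9), this proves (13) and the stated bounds. When $\Lambda=\{0\}$, only the term $s=0$ remains, which is (14). □

## F. Budgets and Optimal Tests: Proof of Corollary 4.4

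(a) Let $\varepsilon_n$ be the stated expression without its $o(1)$ term. For each fixed real $x$, (14) gives $e^{nE}\delta(\varepsilon_n+x)\to e^{-tx}$. Since $\delta$ is nonincreasing, the claim follows.

(b) By Lagrange duality, the maximum equals

$$\min_{\lambda\ge0}\ \big\{\operatorname{Tr}(\rho-\lambda\sigma)_++\lambda e^{-nR}\big\}.$$

Put $\lambda=x\,n^{-1/2}e^{nK_1'(t)}$ and multiply the objective by $\sqrt n\,e^{nE}$. The result is a convex function of $x$. By (14), it converges pointwise on $(0,\infty)$ to $Ax^{-t}+x$.

The limit has the unique minimizer $x=(tA)^{1/\alpha}$. By convexity, the convergence is locally uniform and the minimizers converge to this point. The minima therefore converge to $\alpha\,t^{-t/\alpha}A^{1/\alpha}$. □
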